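# How far Gini entropy lags behind the error of an M-ary LOM tree

Claude

*Autonomous unpublished manuscript*

## Abstract

Gini entropy has been observed to follow the classification error closely while a multi-class tree grows. We ask how many levels the Gini curve lies behind the error curve on average, that is, how large the area between them is. Suppose that every split separates the most frequent class of its node from the other classes by total variation at least $\gamma$. We prove that the area is at most $(H+1)/(2\gamma^2)$, where $H$ is the Shannon entropy of the drops of the error curve. Suppose also that the LOM objective is at least $\beta$ at nodes without a majority class. For fixed $M$, $\gamma\le 1/2$ and $\beta\le 1/(2M)$, the worst-case area over $K$ classes is then $(1+o(1))\ln\ln K/\lambda(\gamma)$, where $\lambda$ is the optimal function in Pinsker's inequality. A bound on the objective alone allows an area of order $\ln K$. Finally, take random trees whose routing probabilities are bounded away from zero, with $C$ nats of information per level. For every label distribution, the area between the averaged curves is $H/C+O(1)$.

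## 1. background

The LOM tree (Choromanska & Langford, 2015) and its M-ary version (Jernite, Choromanska & Sontag, 2017) predict one of $K$ labels by sending an example down a tree. Their guarantees are proved by showing that an entropy of the leaves decreases. In the experiments of Choromanska, Choromanski & Bojarski (2016), one of these entropies stood out: the curve of Gini entropy closely resembled the curve of the error.

Zhang & Zhao (2018) proved that Gini entropy bounds the error of the M-ary tree, and they proposed an explanation of the resemblance. They argue that the class proportions in a leaf become more uniform as splits are added, and they associate the effect with balanced and pure splits. The argument is qualitative and gives no bound on the distance between the curves.

We measure that distance horizontally. The error credits the tree as soon as the true class becomes the most frequent one in its node. Gini entropy gives the same credit only when that class fills most of the node. The Gini curve should therefore be a delayed copy of the error curve, and our question is how long the delay is.

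For splits that are informative about the most frequent class, the delay is controlled by the entropy of the error curve itself. Under the assumptions in the abstract, the known comparison of the two criteria bounds the delay by $O(\ln K)$. We reduce this to $O(\ln\ln K)$ and find the exact leading constant.

Section 2 fixes notation and reviews earlier results. Section 3 gives the theorems and their proofs. Section 4 evaluates the delay for uniform and Zipf labels, and Section 5 concludes.

## 2. previous related work

### 2.1 the node objective

At a node $l$, let $q_i$ be the proportion of class $i$. Let $p_{j|i}$ be the probability that class $i$ is sent to child $j$, and put $p_j=\sum_i q_ip_{j|i}$. The objective of Jernite et al. (2017) is

$$J_l=\frac2M\sum_{i=1}^K q_i\sum_{j=1}^M|p_j-p_{j|i}|. \tag{1}$$

A split is *pure* if each class goes to a single child, and *balanced* if all $p_j=1/M$.

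The Weak Hypothesis Assumption of these papers is a constant lower bound on $J_l$. Such a bound cannot hold at a node that is almost filled by one class, so we use the following weaker form.

**Objective Assumption.** $J_l\ge\beta>0$ at every node with $\max_i q_i\le 1/2$.

### 2.2 Gini entropy and the error

We grow the tree one level at a time, and $t$ denotes depth. A node containing only one class is carried to the next level unchanged. Every other node is split, so the tree may be infinite. Let $L_t$ be the set of nodes at level $t$, and let $\omega_l$ be the probability of reaching $l$. The error and the Gini entropy are

$$\epsilon_t=\sum_{l\in L_t}\omega_l\Big(1-\max_i q_i^{(l)}\Big),\qquad G_t=\sum_{l\in L_t}\omega_l\,\tilde G(q^{(l)}),\qquad \tilde G(q)=1-\sum_i q_i^2 .$$

Both are nonincreasing in $t$. At a single level, their relation is completely known.

**Theorem 1** (Cover & Hart, 1967). *We have $\epsilon_t\le G_t\le 2\epsilon_t-\frac{K}{K-1}\epsilon_t^2$, and both bounds can be attained.*

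The same factor of two appears when posterior sampling is compared with the optimal decision (Muramatsu & Miyake, 2017). We study the area

$$A=\sum_{t\ge0}(G_t-\epsilon_t),$$

which is the mean horizontal distance between the curves when both tend to zero. Theorem 1 bounds $A$ only by a quantity that can be comparable to $\sum_t\epsilon_t$. For uniform labels this sum is at least $\log_MK-O(1)$, because $1-\epsilon_t\le M^t/K$.

### 2.3 related ideas in coding

The closest ideas come from information theory. One-to-one codes can be shorter than prefix codes by about the logarithm of the entropy, and by no more, because the length of a codeword carries information (Alon & Orlitsky, 1994). For balanced pure splits, our entropy bound on $A$ is essentially this fact. Polyanskiy, Poor & Verdú (2011) use the entropy of a stopping time in a similar way for feedback codes. They also sum random-coding errors over all block lengths.

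Our random trees are a form of Shannon's random codes. The coefficient $1/2$ in Section 4 parallels the $\frac12\log n$ terms of Polyanskiy, Poor & Verdú (2010) and Kontoyiannis & Verdú (2014). To our knowledge, the area between the Gini and error curves has not been studied.

Write $D$ for relative entropy, with natural logarithms, and define

$$\lambda(\gamma)=\min_{0\le b\le1-\gamma}D\big(\mathrm{Ber}(b+\gamma)\,\|\,\mathrm{Ber}(b)\big),\qquad 0\le\gamma<1 .$$

This is Vajda's tight form of Pinsker's inequality (see Fedotov, Harremoës & Topsøe, 2003). Two distributions at total variation distance $\gamma$ have relative entropy at least $\lambda(\gamma)\ge2\gamma^2$. Since $D$ is jointly convex and $\lambda(0)=0$, the function $\lambda$ is convex and nondecreasing.

## 3. Theoretical results and proof

The *leader* of a node is its most frequent class, with ties broken by any fixed rule. Let $m$ be its proportion. Let $P$ be the distribution of the child for an example of the leading class, and let $Q$ be that for an example conditioned to be in another class. Thus $p=mP+(1-m)Q$. The *edge* of the split is

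$$\gamma_l=\tfrac12\|P-Q\|_1 .$$

**Leader Assumption.** Every split has $\gamma_l\ge\gamma$, where $0<\gamma<1$.

This is the weak advantage of Kearns & Mansour (1999) for the problem "leader against the rest", required of the splits that the tree actually uses. It constrains just one term of (1), since the leader contributes $\frac4M m(1-m)\gamma_l$ to $J_l$. Balanced pure splits satisfy it with $\gamma=1-1/M$, but the assumption itself requires neither balance nor purity.

Send a random example down the tree, and let $m_t$ be the leader's proportion in the node it reaches at level $t$. Then

$$\mathbb E\,m_t=1-\epsilon_t,\qquad 1-G_t\ge\mathbb E\,m_t^2,\qquad G_t-\epsilon_t\le\mathbb E\,m_t(1-m_t). \tag{2}$$

Let $m'_{t+1}$ be the proportion, at level $t+1$, of the class that led at level $t$. Given the node at level $t$, it equals $m_tP_j/p_j$ with probability $p_j$. Hence its conditional mean is $m_t$. Also $m_{t+1}\ge m'_{t+1}$.

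Our first result makes the delay visible at every level.

**Theorem 2.** *Under the Leader Assumption, for all $K$, $M$ and $t,d\ge0$,*

$$\epsilon_{t+d}\le G_{t+d}\le\epsilon_t+\tfrac12(1-\gamma^2)^{d/2}\sqrt{\epsilon_t(1-\epsilon_t)} .$$

**Proof**

The first inequality is in Theorem 1. For the second we use the potential $\sqrt{x(1-x)}$ of Kearns & Mansour. Put $r=\sqrt{1-\gamma^2}$. Given the node at level $t$,

$$\mathbb E\sqrt{m'_{t+1}(1-m'_{t+1})}=\sqrt{m_t(1-m_t)}\sum_j\sqrt{P_jQ_j}\le r\sqrt{m_t(1-m_t)},$$

by the standard inequality $\gamma_l^2+(\sum_j\sqrt{P_jQ_j})^2\le1$.

For $c\ge0$, let $\psi_c(x)=\max\{0,\,x-c\sqrt{x(1-x)}\}$. This function is convex, nonnegative and zero at $0$, so it is nondecreasing. Therefore

$$\mathbb E\,\psi_c(m_{t+1})\ge\mathbb E\,\psi_c(m'_{t+1})\ge\mathbb E\,\psi_{cr}(m_t).$$

Since $x^2\ge\psi_{1/2}(x)$, applying this $d$ times gives

$$1-G_{t+d}\ge\mathbb E\,\psi_{r^d/2}(m_t)\ge1-\epsilon_t-\tfrac12r^d\,\mathbb E\sqrt{m_t(1-m_t)} .$$

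Jensen's inequality finishes the proof. ∎

To find the average delay, we treat the drops of the error as probabilities. Put $\epsilon_{-1}=1$ and $\eta(x)=x\ln(1/x)$, and define

$$\delta_t=\epsilon_{t-1}-\epsilon_t,\qquad H(\epsilon)=\sum_{t\ge0}\eta(\delta_t).$$

We call $H(\epsilon)$ the *entropy of the error curve*.

When $\epsilon_t\to0$, let $\sigma$ be a random variable with law $(\delta_t)$. Then $\Pr(\sigma>t)=\epsilon_t$ and $\mathbb E\sigma=\sum_t\epsilon_t$. For any positive weights $\mu_t$, Gibbs' inequality gives

$$H(\epsilon)\le\mathbb E\ln\frac1{\mu_\sigma}+\ln\sum_t\mu_t . \tag{3}$$

With geometric weights this yields

$$H(\epsilon)\le1+\ln(1+\mathbb E\sigma). \tag{4}$$

The next lemma needs no assumption on the splits. It bounds the total information that a tree collects about whether its current prediction is correct.

**Lemma 1.** *Let $P,Q,p$ refer to the node reached at level $t$, and let single-class nodes contribute zero. For every tree and every $n$,*

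$$\sum_{t<n}\mathbb E\big[m_tD(P\|p)\big]\le\sum_{t\le n}\eta(\delta_t),\qquad \sum_{t<n}\mathbb E\big[(1-m_t)D(Q\|p)\big]\le1 .$$

*The same holds for a random tree if the expectations and the error curve are also averaged over the tree.*

**Proof**

Let $\phi(x)=x+(1-x)\ln(1-x)$. This function is nondecreasing, and $0\le\phi(x)\le x$. Condition on the node at level $t$ and on its split. Substituting $m'_{t+1}=m_tP_j/p_j$ gives

$$\mathbb E\,\eta(m'_{t+1})=\eta(m_t)-m_tD(P\|p),\qquad \mathbb E\,\phi(m'_{t+1})=\phi(m_t)+(1-m_t)D(Q\|p). \tag{5}$$

Since $\phi(m_{t+1})\ge\phi(m'_{t+1})$, summing the second identity proves the second claim.

The difference $m_{t+1}-m'_{t+1}$ is nonnegative and has mean $\delta_{t+1}$. The function $\eta$ is subadditive and concave, so

$$\mathbb E\,\eta(m_{t+1})\le\mathbb E\,\eta(m'_{t+1})+\eta(\delta_{t+1})=\mathbb E\,\eta(m_t)-\mathbb E[m_tD(P\|p)]+\eta(\delta_{t+1}).$$

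Sum over $t<n$, and use $m_0=\delta_0$ and $\eta\ge0$. ∎

**Theorem 3.** *Under the Leader Assumption, $\sum_t\epsilon_t<\infty$, and for all $K$ and $M$,*

$$A\le\frac{H(\epsilon)+1}{2\gamma^2},\qquad A\le\frac{H(\epsilon)}{\lambda(\gamma)}+c_\gamma ,$$

*where $c_\gamma$ depends only on $\gamma$. If the assumption holds only at levels $0,\dots,n-1$, we still have*

$$\sum_{t<n}(G_t-\epsilon_t)\le\frac{\ln(n+2)+1}{2\gamma^2}.$$

**Proof**

The total variation distances of $P$ and $Q$ from $p$ are $(1-m)\gamma_l$ and $m\gamma_l$. Pinsker's inequality and Lemma 1 give

$$2\gamma^2\sum_{t<n}\mathbb E\,m_t(1-m_t)^2\le\sum_{t\le n}\eta(\delta_t),\qquad 2\gamma^2\sum_{t<n}\mathbb E\,m_t^2(1-m_t)\le1. \tag{6}$$

As $m_t\ge1/K$, the second inequality shows that $\sum_t\epsilon_t$ is finite.

Add the two inequalities and use (2). Letting $n\to\infty$ gives the first bound on $A$. The bound for $n$ levels also follows, because $\delta_0,\dots,\delta_n,\epsilon_n$ is a distribution on $n+2$ points.

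By convexity of $\lambda$, there is $c=c(\gamma)$ such that

$$D(P\|p)\ge\lambda((1-m)\gamma)\ge\lambda(\gamma)-cm .$$

Then Lemma 1, (2) and (6) give

$$H(\epsilon)\ge\sum_t\mathbb E\big[m_t(1-m_t)D(P\|p)\big]\ge\lambda(\gamma)A-\frac{c}{2\gamma^2}. \qquad ∎$$

Thus the average gap over the first $n$ levels is $O(\gamma^{-2}n^{-1}\ln n)$, however many classes there are.

**Remark 1 (other orders of growth).** Refining a split cannot decrease its edge. So Theorems 2 and 3 also hold when $t$ counts rounds in which every leaf with at least two classes is split at least once. For example, suppose that the heaviest such leaf is split first and that all $p_j\ge\theta>0$. Then round $t$ can end when no such leaf has weight above $\theta^t$.

**Remark 2 (the objective alone is not enough).** Take $M=2$, one class of mass $1/2$, and $2^n$ further classes of equal mass. At each of the first $n$ levels, route the large class by a fair coin, and send half of the other classes to each child. Then separate the two classes left in each node.

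Every split is balanced and has $J_l\ge1/2$. Yet $G_t-\epsilon_t=\frac14(1-2^{t-n})$ for $t\le n$. Hence $A\ge(n-1)/4$, which is of order $\ln K$.

With both assumptions, we can determine the worst case.

**Theorem 4.** *Fix $M\ge2$, $0<\gamma\le1/2$ and $0<\beta\le1/(2M)$. Let $A^*(K)$ be the supremum of $A$ over all label distributions on at most $K$ classes and all trees satisfying the Leader and Objective Assumptions. Then, as $K\to\infty$,*

$$A^*(K)=(1+o(1))\,\frac{\ln\ln K}{\lambda(\gamma)} .$$

*The upper bound $A\le\ln\ln K/\lambda(\gamma)+O(1)$ holds under the two assumptions for all fixed $0<\gamma<1$ and $\beta>0$.*

**Proof**

*Upper bound.* By the inequalities of Pinsker and Jensen, a split lowers the Shannon entropy of its node by

$$\sum_iq_iD(p_{\cdot|i}\|p)\ge\tfrac12\Big(\sum_iq_i\|p_{\cdot|i}-p\|_1\Big)^2=\frac{M^2J_l^2}{8}.$$

The entropy at the root is at most $\ln K$, so $\sum_t\Pr(m_t\le1/2)\le8\ln K/(M\beta)^2$. For $m>1/2$ we have $1-m\le4m^2(1-m)$. With (6), this gives

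$$\mathbb E\sigma=\sum_t\epsilon_t\le\frac{8\ln K}{M^2\beta^2}+\frac2{\gamma^2}.$$

Now apply (4) and Theorem 3.

*Preparation for the lower bound.* It suffices to build a binary tree satisfying the assumptions with $\beta=1/4$. Indeed, we can then divide the right side of each split among $M-1$ children, independently of the label. This preserves the edges and both curves, and multiplies $J_l$ by $2/M$.

Call a pure binary split *even* if the masses of its sides differ by at most $m$. An even split always exists: place the classes one at a time on the currently lighter side. Each side has mass at least $(1-m)/2$, so the edge is at least $1/2$. When $m\le1/2$, we also have $J_l=4p_1p_2\ge3/4$. Thus even splits satisfy both assumptions.

Let $b$ attain the minimum defining $\lambda(\gamma)$, and put $a=b+\gamma$. The derivative of the minimized function is

$$\int_b^{b+\gamma}\Big(\frac1{x(1-x)}-\frac1{b(1-b)}\Big)dx .$$

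It is negative for $b\le(1-\gamma)/2$, positive for $b\ge1/2$, and tends to $+\infty$ as $b\uparrow1-\gamma$. Hence $1/4<b<1/2$ and $a<1$.

*The labels.* Fix $0<\xi<1$, let $n$ be large, and set

$$d=\lfloor(1-\xi)\ln n/\lambda(\gamma)\rfloor,\qquad k=\lceil\ln^2n\rceil .$$

A *block* consists of $d$ bits with law $\mathrm{Ber}(b)$ followed by $k$ fair bits, all independent. To draw a label, choose a group $g$ uniformly from $\{1,\dots,n\}$ and then draw $g-1$ independent blocks. The label is $g$ together with these blocks. There are at most $n2^{n(d+k)}$ labels.

*The tree.* The tree runs in phases $g=1,\dots,n-1$, each with $d+k$ levels. A node at the start of phase $g$ contains the labels of groups $g,\dots,n$ whose first $g-1$ blocks agree with the path so far.

Group $g$ contributes one class to this node, the *candidate*. The later groups form the *pool*, and each of them has the same mass as the candidate. During the phase, the classes are routed as follows.

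- A pool class follows the bits of its $g$-th block, with $1$ meaning right.
- At the first $d$ levels, called *test levels*, the candidate goes right with probability $a$.
- At the last $k$ levels, the candidate goes left.

If any of the last $k$ steps goes right, the candidate is gone and the next phase can begin. Otherwise, and also after the last phase, we finish the subtree with even splits.

*The assumptions hold.* At a test level, the mass of the candidate is at least $(1-a)^d$ times the mass of one pool group. Each pool class has at most $2^{-k}$ times that mass. For large $n$, the candidate is therefore the leader, and the edge is $a-b=\gamma$. If $m\le1/2$ and $u$ is the overall probability of going right, the pool alone gives

$$J_l\ge2(1-m)\big[b(1-u)+(1-b)u\big]\ge b>1/4 .$$

At each of the last $k$ levels, the split is pure and halves the pool. Its sides differ by the candidate's proportion, which is at most $m$. So the split is even.

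*The area.* At a test node,

$$\tilde G(q)-(1-m)=m(1-m)-\sum_{i\in\text{pool}}q_i^2\ge m(1-m)-2^{-k}.$$

Here $\omega_lm$ is the probability of reaching $l$ and being its candidate. Summing over the nodes at test level $s\in\{0,\dots,d-1\}$ of phase $g$ therefore gives

$$\sum_l\omega_l\,m(1-m)=\frac{(1-2^{-k})^{g-1}}{n}\;\mathbb E\,\frac1{1+e^{R_s}/(n-g)} .$$

The variable $R_s$ is the log-likelihood ratio of $s$ independent $\mathrm{Ber}(a)$ bits against $\mathrm{Ber}(b)$. Its mean is $s\lambda(\gamma)\le(1-\xi)\ln n$, and its variance is $O(\ln n)$. By Chebyshev's inequality, the right side is $(1-o(1))/n$, uniformly for $s<d$ and $n-g\ge n/\ln n$.

Every node contributes a nonnegative amount to $A$. Hence

$$A\ge(1-o(1))d-nd2^{-k}=(1-\xi-o(1))\frac{\ln n}{\lambda(\gamma)} .$$

Given a large $K$, take $n=\lfloor\ln K/(\ln\ln K)^3\rfloor$. Then there are at most $K$ labels, and $\ln n\sim\ln\ln K$. Since $\xi$ was arbitrary, the theorem follows. ∎

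The tree in this proof was designed to have a long delay. We next show that for random trees, the entropy of the error curve gives the delay up to a constant, whatever the label distribution.

Fix a random probability vector on $M$ children with identically distributed coordinates. Let $W$ be $M$ times one coordinate, so $\mathbb EW=1$. Assume that $W$ is not constant and that $|\ln W|\le\ell$ for some constant $\ell$. In the *random tree*, each class at each node draws $p_{\cdot|i}$ independently from this law. The curves $\epsilon_t$ and $G_t$ are averaged over the tree. Put

$$C=\mathbb E[W\ln W]>0 .$$

For example, each class may pick a random side of a binary split and go there with probability $\frac12+\gamma<1$. Then $C=D(\mathrm{Ber}(\frac12+\gamma)\|\mathrm{Ber}(\frac12))$.

**Theorem 5.** *For the random tree and every label distribution $\pi$ on $K\ge2$ classes, with Shannon entropy $H(\pi)$,*

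$$C\sum_tG_t=H(\pi)+O(1),\qquad C\sum_t\epsilon_t=H(\pi)-H(\epsilon)+O(1).$$

*In particular,*

$$A=\frac{H(\epsilon)}{C}+O(1).$$

*The constants depend only on the law of $W$, and not on $K$ or $\pi$.*

**Proof**

Let $v=\operatorname{Var}W$, $\rho=\mathbb E\sqrt W<1$ and $\gamma_0=\frac12\mathbb E|W-1|>0$. Let $q(t)$ be the class distribution in the node reached at level $t$.

Fix a class $i$. Given $q(t)$, the routing vector of the other classes is independent of $p_{\cdot|i}$, and its mean is uniform. By Jensen's inequality, the total variation distance between the two vectors has mean at least $\gamma_0$. Its mean square is therefore at least $\gamma_0^2$.

The second identity in (5) holds for class $i$ as well as for the leader. With Pinsker's inequality it gives

$$\mathbb E\,\phi(q_i(t+1))-\mathbb E\,\phi(q_i(t))\ge2\gamma_0^2\,\mathbb E\,q_i(t)^2(1-q_i(t)).$$

Since $0\le\sum_i\phi(q_i)\le1$, we get

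$$\sum_t\mathbb E\sum_iq_i(t)^2(1-q_i(t))\le\frac1{2\gamma_0^2}. \tag{7}$$

In particular, $\mathbb E\sigma$ and $H(\epsilon)$ are finite. We will prove the chain

$$C\sum_tG_t\;\le\;C\,\mathbb E\sigma+H(\epsilon)+O(1)\;\le\;H(\pi)+O(1)\;\le\;C\sum_tG_t+O(1). \tag{8}$$

Its two ends agree up to a constant, so it implies the theorem.

*First inequality.* At a node with class distribution $q$, let $W_1,\dots,W_K$ be independent copies of $W$, and put $\bar W=\sum_iq_iW_i$. If class $i$ leads, then averaging over the split gives

$$\mathbb E\,D(P\|p)=\mathbb E\Big[W_i\ln\frac{W_i}{\bar W}\Big]\ge C-\mathbb E[W_i(\bar W-1)]=C-vm .$$

By Lemma 1, (2) and (7),

$$H(\epsilon)\ge\sum_t\mathbb E\big[m_t(1-m_t)(C-vm_t)\big]\ge CA-O(1).$$

*Third inequality.* The expected drop of Shannon entropy at the node is

$$I(q)=\mathbb E\sum_iq_iW_i\ln\frac{W_i}{\bar W}=C-\mathbb E[\bar W\ln\bar W]\le C .$$

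From $\ln x\le x-1$ and $\bar W\ge e^{-\ell}$, we also get

$$I(q)\le e^\ell\,\mathbb E\Big[\sum_iq_iW_i^2-\bar W^2\Big]=e^\ell v\,\tilde G(q).$$

Average these two bounds with weights $\tilde G(q)$ and $1-\tilde G(q)=\sum_iq_i^2$. Since $\tilde G(q)\le2(1-q_i)$ for every $i$,

$$I(q)\le C\,\tilde G(q)+2e^\ell v\sum_iq_i^2(1-q_i).$$

As $\epsilon_t\to0$, Fano's inequality shows that the expected drops add up to $H(\pi)$. Summing over $t$ and using (7) proves the third inequality.

*Second inequality.* Along a fixed branch, class $i$ reaches level $t$ with mass $M^{-t}x_i(t)$. Here $x_i(t)$ is $\pi_i$ times a product of $t$ independent copies of $W$, and different classes are independent. All $M^t$ branches have the same law. Hence $X_t=\max_ix_i(t)$ satisfies $\mathbb EX_t=1-\epsilon_t$.

We first bound the typical size of $X_t$ by the recent drops of the error. Write

$$X_t=X_{t-1}W^*+\Delta_t, \tag{9}$$

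where $W^*$ is the new factor of the previous leader. This factor has the law of $W$ and is independent of $X_{t-1}$. We have $\Delta_t\ge0$ and $\mathbb E\Delta_t=\delta_t$.

It follows that $s_t=\mathbb E\sqrt{X_t}$ satisfies $s_t\le\rho s_{t-1}+\sqrt{\delta_t}$, with $s_0=\sqrt{\delta_0}$. Iterating and applying Cauchy–Schwarz gives

$$s_t^2\le\frac{\mu_t}{1-\rho},\qquad\text{where }\ \mu_t=\sum_{r\ge0}\rho^{|t-r|}\delta_r .$$

These weights satisfy

$$\sum_t\mu_t\le\frac2{1-\rho},\qquad \rho\le\frac{\mu_{t+1}}{\mu_t}\le\frac1\rho,\qquad \mu_0\ge\delta_0=\max_i\pi_i. \tag{10}$$

Next we follow the true class. Let $U_t$ be a random walk that starts at $\ln\pi_i$ with probability $\pi_i$. Its independent increments have the law of $\ln W$ reweighted by $W$. For every nonnegative function $F$,

$$\sum_i\mathbb E\big[x_i(t)F(\ln x_i(t))\big]=\mathbb EF(U_t). \tag{11}$$

An increment $V$ has $|V|\le\ell$, $\mathbb EV=C$ and $\mathbb Ee^{-V/2}=\rho$. In particular, Jensen's inequality gives $\ln(1/\rho)\le C/2$.

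Class $i$ can fail to lead only if another class has value at least $x_i(t)$. Given $x_i(t)$, this has probability at most $s_t/\sqrt{x_i(t)}$, by independence and Markov's inequality. So (11) gives

$$\epsilon_t\le\mathbb E\min\{1,\,s_te^{-U_t/2}\}. \tag{12}$$

Put $Z_t=U_t-\ln\mu_t$, and let $\nu$ be the first time at which $Z_t\ge0$. By (10),

$$\mathbb E\big[e^{-Z_{t+1}/2}\mid U_0,\dots,U_t\big]\le\sqrt\rho\;e^{-Z_t/2}.$$

Therefore $\mathbb E\nu<\infty$ and $\sum_t\mathbb E[e^{-Z_t/2};\,\nu\le t]\le1/(1-\sqrt\rho)$. Since $s_te^{-U_t/2}\le(1-\rho)^{-1/2}e^{-Z_t/2}$, inequality (12) yields

$$\sum_t\max\{0,\ \epsilon_t-\Pr(\nu>t)\}=O(1).$$

The function $f(t)=Ct-\ln\mu_t$ has increments in $[C/2,\,3C/2]$. Hence

$$\mathbb Ef(\sigma)-\mathbb Ef(\nu)=\sum_t\big(f(t+1)-f(t)\big)\big(\epsilon_t-\Pr(\nu>t)\big)\le O(1).$$

By (10), $Z_0\le0$ and the increments of $Z_t$ are bounded, so $Z_\nu=O(1)$. Wald's identity gives $\mathbb EU_\nu=-H(\pi)+C\,\mathbb E\nu$. Thus

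$$\mathbb Ef(\nu)=H(\pi)+\mathbb EZ_\nu=H(\pi)+O(1).$$

Finally, (3) and (10) give $\mathbb Ef(\sigma)\ge C\,\mathbb E\sigma+H(\epsilon)-O(1)$. This proves the second inequality of (8). ∎

## 4. uniform and Zipf labels

We evaluate Theorem 5 for two standard label distributions. To leading order, Zipf's law doubles the delay.

**Corollary 1.** *For the random tree, as $K\to\infty$,*

$$A=\frac{\ln\ln K}{2C}+O(1)\quad\text{if }\pi_i=\frac1K,\qquad\qquad A=\frac{\ln\ln K}{C}+O(1)\quad\text{if }\pi_i\propto\frac1i .$$

**Proof**

It suffices to compute $H(\epsilon)$. Let $\kappa_t=\sup_u\Pr(u\le U_t\le u+1)$. By (11), for $y>0$,

$$\sum_i\Pr(x_i(t)\ge y)=\mathbb E[e^{-U_t};\,U_t\ge\ln y]\le2\kappa_t/y .$$

By independence, the second largest of the $x_i(t)$ is at least $y$ with probability at most $(2\kappa_t/y)^2$. Its mean is therefore at most $4\kappa_t$. In (9), the term $\Delta_{t+1}$ is at most $e^\ell$ times this second largest value. Hence

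$$\delta_{t+1}\le4e^\ell\kappa_t. \tag{13}$$

*Zipf labels.* Here $\kappa_t\le\kappa_0\le2/\ln K$ and $\delta_0\le\kappa_0$. So every $\delta_t$ is $O(1/\ln K)$, and $H(\epsilon)\ge\ln\ln K-O(1)$. Theorem 5 gives $\mathbb E\sigma=O(\ln K)$, and (4) gives the matching upper bound.

*Uniform labels.* The Berry–Esseen theorem and (13) give $\delta_t=O(t^{-1/2})$ for $t\ge1$. Also

$$\Pr(\sigma\le t)=\mathbb EX_t\le e^{\ell t}/K .$$

So $\sigma>\ln K/(2\ell)$ with probability at least $1-K^{-1/2}$. It follows that $H(\epsilon)\ge\frac12\ln\ln K-O(1)$.

For the upper bound, put $z=(\ln K)^{-1/2}$ and $t_0=\lceil\ln K/C\rceil$. For large $K$ and $t\ge t_0$, we use (12), $s_t\le1$ and Hoeffding's lemma to get

$$\epsilon_t\le\mathbb Ee^{-zU_t}\le K^z\exp\big(-zCt+z^2\ell^2t/2\big)\le O(1)\,e^{-zC(t-t_0)/2}.$$

Thus $\mathbb E\max\{0,\sigma-t_0\}=O(1/z)$. Theorem 5 and (4) give $\mathbb E\sigma\ge t_0-O(\ln\ln K)$. Together these imply $\mathbb E|\sigma-t_0|=O(1/z)$. Now (3), with weights $e^{-z|t-t_0|}$, gives

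$$H(\epsilon)\le\ln(1/z)+O(1)=\tfrac12\ln\ln K+O(1). \qquad ∎$$

## 5. conclusion

When each split is informative about the most frequent class of its node, Gini entropy follows the error with an average delay bounded in terms of the entropy of the error curve. If the LOM objective is also bounded below, the worst-case delay is $(1+o(1))\ln\ln K/\lambda(\gamma)$ in the parameter range of Theorem 4. For uniform labels, the curves themselves take at least about $\log_MK$ levels to fall, so the delay is a vanishing fraction of their width. A bound on the objective alone does not give this.

For the averaged curves of random trees, the relation is exact up to an additive constant. The area under the Gini curve is $H(\pi)/C$, and the area between the Gini and error curves is $H(\epsilon)/C$.

We have not tested whether trees trained on real data satisfy the Leader Assumption. This can be checked from the node statistics already used to compute (1).
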